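# How Large Can the Log-Det Term Be? The Optimal Constant for Spatial Autoregression on Connected Neighborhood Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective function of the spatial autoregression (SAR) model is the sum of a cheap squared-error term and an expensive log-det term, $\Lambda(\rho)=-\frac2n\ln|\mathbf I-\rho\mathbf W|$. Celik et al. argued that $\Lambda$ never exceeds about 1.4. This is false in general, and we determine what is true for connected neighborhoods. Let $\mathbf W$ be the row-normalized adjacency matrix of a connected, simple, undirected graph on $n$ sites, each with at least $\delta\ge1$ neighbors. We prove that $0\le\Lambda(\rho)\le2\alpha_\delta\rho^2$ for $|\rho|\le1-1/n$, where $\alpha_1=\ln2$ and

$$\alpha_\delta=\frac{(\delta-1)^2\ln\delta-(\delta-2)^2\ln(\delta+1)}{\delta^2-\delta-1}\qquad(\delta\ge2).$$

For every $\delta$, no smaller constant works on this range. The proof determines the optimal form of Kostochka's 1995 lower bound on the number of spanning trees in terms of the product of the degrees. For $\delta\ge3$ the extremal graphs are trees with cliques at their leaves, and the constant differs from the one recently found for regular graphs.

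**Index Terms**

Spatial Autoregression Model, Log-Determinant, Neighborhood Matrix, Spanning Trees, Effective Resistance.

## I. Introduction

Given $n$ sites and a neighborhood relation among them, maximum likelihood estimation of the SAR model minimizes the sum of two functions of the autocorrelation parameter $\rho$. The sum-of-squared-errors (*SSE*) term depends on the data. The log-det term depends only on the neighborhood graph, and it accounts for most of the computation.

The NORTHSTAR algorithm of Celik, Kazar, Shekhar, Boley and Lilja [4] first minimizes the *SSE* term alone. To support this step, their Observation 4.1 bounds the log-det term by $2\ln(1+\rho)$, and hence by $2\ln2\approx1.4$. The derivation uses $|\ln(1+\epsilon)|>|\ln(1-\epsilon)|$, which is reversed, and the bound can fail. It still raises a natural question: how large can the log-det term of a connected neighborhood graph be, and which graphs are the worst?

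The difficulty lies near $\rho=1$. A connected graph can have a positive fraction of its eigenvalues close to 1, and the usual trace bounds diverge there. The question becomes one of counting spanning trees, for which sharp lower bounds were known under a limit on the *maximum* degree.

We assume only a *minimum* degree. The key idea is to remove edges of large effective resistance by induction, and to handle the remaining graphs by applying Hadamard's inequality along a random ordering of the sites. This gives the optimal constant for every minimum degree. In particular, $2\ln2$ turns out to be exactly the right constant for connected graphs when $|\rho|\le1-1/n$.

### A. An Illustrative Example

If the sites form isolated pairs, then $\Lambda(\rho)=-\ln(1-\rho^2)$. At $\rho=0.9$ this is 1.66, while $2\ln(1+\rho)=1.28$. Some assumption such as connectivity is therefore needed.

Now require a connected graph with at least three neighbors per site. One candidate for the worst case is a 3-regular ring of copies of $K_4$ minus an edge. As $n\to\infty$ and then $\rho\to1$, its log-det term tends to $\frac24\ln\frac{81}8\approx1.158$. A second candidate is a tree of roads with three-way junctions, with a village of four mutually adjacent sites at each dead end. Its limit is $\frac25\ln\frac{81}4\approx1.203$. We prove that no larger limit is possible.

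### B. Problem Statement

**Given:**

- An integer $\delta\ge1$.
- A neighborhood graph $G$ on $n$ sites, with adjacency matrix $\mathbf A$, diagonal degree matrix $\mathbf D$, and $\mathbf W=\mathbf D^{-1}\mathbf A$.

**Find:**

- A constant $C$, depending only on $\delta$, such that $\Lambda(\rho)\le C\rho^2$.

**Objective:**

- Make $C$ as small as possible.

**Constraints:**

- $G$ is simple, undirected and connected, and every degree is at least $\delta$.
- $|\rho|\le1-1/n$. Some such restriction is necessary, because $\mathbf W$ has the eigenvalue 1.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of vertices (sites) and edges |
| $d_v$ | Degree of vertex $v$ |
| $\tau(H)$ | Number of spanning trees of $H$ |
| $R(u,v)$ | Effective resistance between $u$ and $v$ |
| $N$ | $\sum_v1/(d_v+1)$ |
| $\gamma$ | $[\ln\delta+(\delta-2)\ln(\delta+1)]/(\delta^2-\delta-1)$, for $\delta\ge2$ |
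| $\alpha=\alpha_\delta$ | $\ln\delta-(\delta-2)\gamma$ for $\delta\ge2$; $\alpha_1=\alpha_2=\ln2$ |
| $\eta$, $\omega$ | $\eta=\ln(1+1/\delta)$ and $\omega=\gamma-\eta$ |

### C. Related Work

Earlier results fall into three groups.

*Trace bounds.* Pace and LeSage [9] bound the log-determinant through $\operatorname{tr}\mathbf W^2$, and use such bounds for inference without determinants. For $0\le\rho<1$ this gives $\Lambda(\rho)\le\frac2\delta(-\rho-\ln(1-\rho))$, which is unbounded as $\rho\to1$.

*Bounds by the degree sequence.* Refining an argument of Alon [1], Kostochka [7] proved that a connected graph of minimum degree $\delta\ge2$ satisfies

$$\tau(G)\ge\exp\big(-n\,O(\ln^2\delta/\delta)\big)\prod_vd_v .$$

His accompanying upper bound was made sharp by Klee, Narayanan and Sauermann [6]. We know of no earlier sharp form of the lower bound.

*Regular graphs and bounded degrees.* Alon [1] asked for the least exponential growth rate of $\tau$ among connected $\delta$-regular graphs. The answer is $[(\delta+1)^{\delta-2}(\delta-1)]^{1/(\delta+1)}$. This was shown by Kostochka [7] for $\delta=3$, by Sereni and Yilma [11] for $\delta=4$, and by Xu, Dong and Xu [13] for all $\delta\ge3$. The last paper also describes related work of Barritz and of Robson. These three proofs treat graphs of maximum degree at most $\delta$. From them we borrow the use of a vertex weight that is linear in the degree up to $\delta$, and the reductions at bridges and triangles. We do not use their theorems.

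Our random ordering is the device used in the Caro–Wei bound (see [2]) and in Radhakrishnan's proof of Brégman's theorem [10]. Predicting a site from earlier neighbors is familiar from Vecchia's likelihood approximation [12]. The excess resistances in Lemma 2.1 are due to Coppersmith, Feige and Shearer [5].

### D. Contributions

1) For every $\delta\ge2$, we find the optimal exponential constant in Kostochka's inequality for connected simple graphs of minimum degree at least $\delta$. For $n\ge3\delta+3$ our bound is attained exactly at infinitely many orders, and for $\delta\ge3$ we identify all graphs that attain it (Theorem 4.2).
2) We show that the problem of Section I-B has the answer $C=2\alpha_\delta$ (Theorem 4.3). This proves the inequality asserted in [4] for connected graphs and $0\le\rho\le1-1/n$.
3) We give a lower bound on $\tau$ from degrees and local resistances, valid for minimum degree at least two and exact for complete graphs (Lemma 3.2).

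### E. Outline and Scope

Section II collects background. Section III develops the random ordering bound and the weights used in the induction. Section IV proves the theorems, Section V tabulates the constants, and Section VI concludes. The Appendix verifies the elementary estimates. Directed and unequally weighted neighborhoods are not covered.

## II. Basic Concepts: The Log-Det Term and Spanning Trees

The SAR model is $\mathbf y=\rho\mathbf W\mathbf y+\mathbf x\beta+\epsilon$, with independent, identically distributed Gaussian errors. Let $\mathbf P$ project onto the orthogonal complement of the columns of $\mathbf x$. The maximum likelihood estimate of $\rho$ minimizes

$$\ell(\rho)=\Lambda(\rho)+\ln\|\mathbf P(\mathbf y-\rho\mathbf W\mathbf y)\|^2 .$$

All graphs below are finite and simple. Let $H$ be connected with $n\ge2$ vertices and Laplacian $\mathbf L=\mathbf D-\mathbf A$. For a vector $\mathbf z$ whose entries sum to zero, put $Q(\mathbf z)=\mathbf z^T\mathbf L^+\mathbf z$, where $\mathbf L^+$ is the pseudoinverse. Then $R(u,v)=Q(\mathbf e_u-\mathbf e_v)$. We use the following standard facts [3], [8].

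- **(F1)** Deleting the row and column of one vertex from $\mathbf L$ gives a positive definite matrix $\mathbf L_0$ with determinant $\tau(H)$. If $\mathbf z_0$ is $\mathbf z$ without that coordinate, then $Q(\mathbf z)=\mathbf z_0^T\mathbf L_0^{-1}\mathbf z_0$.
- **(F2)** The eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ of $\mathbf W$ satisfy $\prod_{i\ge2}(1-\lambda_i)=2m\,\tau(H)/\prod_vd_v$.
- **(F3)** The coefficient of $\varepsilon^k$ in $|\mathbf L+\varepsilon\mathbf I|$ counts the spanning forests with $k$ trees and one root in each tree.
- **(F4)** Deleting an edge $uv$ multiplies $\tau$ by $1-R(u,v)$. Adding an edge $uv$ multiplies it by $1+R(u,v)$. Adding a new vertex adjacent to $u$ and $v$ multiplies it by $2+R(u,v)$.
- **(F5)** $R$ is a metric, and two vertices with $t\ge1$ common neighbors have $R\le2/t$. The resistances of the edges sum to $n-1$ (Foster's theorem).

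**Lemma 2.1** (see [5])**:** For distinct vertices $u,v$, the excess

$$\xi_{uv}=R(u,v)-\frac1{d_u+1}-\frac1{d_v+1}$$

is nonnegative. Its sum over the edges is $N-1$, so $N\ge1$. If $u$ and $v$ are not adjacent, then $R(u,v)\ge1/d_u+1/d_v$.

*Proof:* Let $\mathbf f=p\,\mathbf e_u-q\,\mathbf e_v$ with $p,q>0$. The Cauchy–Schwarz inequality gives $R(u,v)\ge(p+q)^2/\mathbf f^T\mathbf L\mathbf f$. We have $\mathbf f^T\mathbf L\mathbf f\le(d_u+1)p^2+(d_v+1)q^2$, so $p=1/(d_u+1)$ and $q=1/(d_v+1)$ give the first claim. For nonadjacent vertices $\mathbf f^T\mathbf L\mathbf f=d_up^2+d_vq^2$, and we take $p=1/d_u$ and $q=1/d_v$. By Foster's theorem, the excesses of the edges sum to $n-1-\sum_vd_v/(d_v+1)=N-1$. ■

## III. Proposed Approach

### A. The Random Ordering Bound

The following procedure turns an ordering of the vertices of a connected graph $H$ into a list of vectors.

> For each vertex $v$ in order, let $J$ be the set of its earlier neighbors. If $J$ is nonempty:
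>
> **Step (i).** Consider the graph induced on the vertices earlier than $v$. From each of its components that meets $J$, choose one vertex of $J$, and call these $a_1,\dots,a_p$. Output the *link vectors* $\mathbf e_{a_i}-\mathbf e_{a_1}$ for $2\le i\le p$.
>
> **Step (ii).** Output the *residual vector* $\mathbf e_v-|J|^{-1}\sum_{a\in J}\mathbf e_a$.

**Lemma 3.1:** The procedure outputs $n-1$ vectors $\mathbf z_1,\dots,\mathbf z_{n-1}$, and $\prod_iQ(\mathbf z_i)\ge1/\tau(H)$.

*Proof:* Maintain a partition of the vertices, starting from singletons. Each output is a difference of probability vectors supported on two different blocks, and we merge those blocks. After $v$ is processed, the blocks are the components induced on the processed vertices, together with the unprocessed singletons. One block remains at the end, so there are $n-1$ outputs.

By induction, the outputs so far span the vectors that sum to zero on every current block. Subtracting a combination of earlier outputs therefore turns each $\mathbf z_i$ into $\mathbf e_a-\mathbf e_{a'}$, with $a$ and $a'$ in the two blocks it merges. These pairs form a tree on the vertex set.

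Let $\mathbf Z$ have the $\mathbf z_i$ as columns, with one row deleted. The column operations above turn $\mathbf Z$ into a reduced incidence matrix of a tree, so $\det\mathbf Z=\pm1$. By (F1), the positive definite matrix $\mathbf Z^T\mathbf L_0^{-1}\mathbf Z$ has determinant $1/\tau(H)$ and diagonal entries $Q(\mathbf z_i)$. Hadamard's inequality completes the proof. ■

For $d\ge2$, define

$$F(d)=\frac{d-1}{d+1}\ln(d+1),\qquad \mu_d=\frac1{d(d-1)}\sum_{j=1}^{d}\frac{d-j}{j+1}.$$

Thus $\mu_2=\frac14$, $\mu_3=\frac29$, $\mu_4=\frac{29}{144}$ and $\mu_5=\frac{37}{200}$. The sequence $\mu_d$ decreases. Indeed, $2\mu_d$ is the mean of $1/(X+1)$, where $X$ is the smaller element of a uniform two-element subset of $\{1,\dots,d\}$, and $X$ increases stochastically with $d$.

**Lemma 3.2:** *Random Ordering Lemma:* Let $H$ be connected with minimum degree at least 2. Suppose that $\mu_{d_u}+\mu_{d_v}\le M$ for every edge $uv$. Suppose also that $B>0$ bounds $R(u,v)$ for every pair at distance two. Then

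$$\ln\tau(H)\ge\sum_vF(d_v)-(N-1)(M+\ln B).$$

*Proof:* Apply Lemma 3.1 to a uniformly random ordering, and take expected logarithms. At a vertex of degree $d$, the size $j=|J|$ is uniform on $\{0,\dots,d\}$. Given $j$, the set $J$ is a uniform $j$-subset of the neighbors.

Each link vector joins two vertices at distance two, so it has $Q\le B$. The number of link vectors is one less than the number of vertices with $j=0$. Its mean is therefore $N-1$.

Now fix a vertex $v$ of degree $d$. For neighbors $a,a'$ of $v$, put $Y_{aa'}=(\mathbf e_v-\mathbf e_a)^T\mathbf L^+(\mathbf e_v-\mathbf e_{a'})$. Since $\sum_{a'}(\mathbf e_v-\mathbf e_{a'})=\mathbf L\mathbf e_v$, every row of $Y$ sums to 1. Write its trace as

$$T=\sum_{a\sim v}R(v,a)=\frac{2d}{d+1}+h_v .$$

The residual vector at $v$ has $Q=j^{-2}\sum_{a,a'\in J}Y_{aa'}$. Hence, for $j\ge1$,

$$\mathbb E[Q\mid j]=\frac{T}{jd}+\frac{(j-1)(d-T)}{jd(d-1)}=\frac{j+1}{j(d+1)}\left(1+\frac{(d+1)(d-j)}{(j+1)d(d-1)}\,h_v\right).$$

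Apply Jensen's inequality and $\ln(1+x)\le x$, and sum over $1\le j\le d$ with weight $1/(d+1)$. The expected contribution of this residual vector is at most $-F(d)+\mu_dh_v$. Therefore

$$-\ln\tau(H)\le-\sum_vF(d_v)+\sum_v\mu_{d_v}h_v+(N-1)\ln B .$$

Finally, $h_v=\sum_{u\sim v}\big(\xi_{uv}+\frac1{d_u+1}-\frac1{d_v+1}\big)$. Grouping the terms by edges gives

$$\sum_v\mu_{d_v}h_v=\sum_{uv}(\mu_{d_u}+\mu_{d_v})\xi_{uv}-\sum_{uv}(\mu_{d_u}-\mu_{d_v})\Big(\frac1{d_u+1}-\frac1{d_v+1}\Big).$$

The first sum is at most $M(N-1)$ by Lemma 2.1. Every term of the second sum is nonnegative, because $\mu_d$ decreases. ■

### B. Design Decisions

Fix $\delta\ge2$. The number $\gamma$ is the average of $\frac{\ln\delta}{\delta-1}$ and $\frac{\ln(\delta+1)}\delta$ with weights $\delta-1$ and $\delta(\delta-2)$. Hence

$$\frac{\ln(\delta+1)}{\delta}<\gamma\le\frac{\ln\delta}{\delta-1}.\tag{1}$$

It follows that $\gamma$ decreases with $\delta$ and that $\omega>0$. The definitions also give

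$$\alpha-\eta=\frac{2\delta-3}{\delta-1}\,\omega<2\omega.\tag{2}$$

*1) The vertex weights:* Deleting edges can push degrees below $\delta$, so the induction needs a statement about all connected graphs. Define

$$w(d)=\begin{cases}(d-2)\gamma,&0\le d\le\delta,\\ \ln d-\alpha,&d\ge\delta,\end{cases}\qquad\qquad\Phi(H)=\ln\tau(H)-\sum_vw(d_v).$$

The two formulas for $w$ agree at $d=\delta$. The increment $\Delta(d)=w(d)-w(d-1)$ equals $\gamma$ for $1\le d\le\delta$. For $d>\delta$ it equals $\ln\frac d{d-1}\le\eta<\gamma$. We call a graph *deficient* if some degree is less than $\delta$.

*2) The extremal family:* Take a tree of maximum degree at most $\delta$, possibly a single vertex, and choose any set of its vertices of degree one. Identify each chosen vertex with one vertex of its own copy of $K_{\delta+1}$. We call the result a *cluster tree*.

**Lemma 3.3:** $\Phi(K_{\delta+1})=\gamma+\eta$, and every cluster tree has $\Phi=2\gamma$.

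*Proof:* By Cayley's formula, $\Phi(K_{\delta+1})=(\delta-1)\ln(\delta+1)-(\delta^2-\delta-2)\gamma=\gamma+\eta$. A tree of maximum degree at most $\delta$ has $\Phi=-\gamma\sum_v(d_v-2)=2\gamma$. Attaching a clique at a leaf changes $\Phi$ by $\Phi(K_{\delta+1})-\Delta(\delta+1)+w(1)=0$. ■

*3) The numerical margins:* Put $\psi(x)=(x+1)\ln x-(x-1)\ln(x+1)$, and define

$$\kappa=\alpha-\psi(\delta+1)+\psi(\delta),\qquad S=\gamma+\eta-\ln(2-2e^{-2\gamma}),\qquad g(d)=F(d)-w(d)-\frac{\gamma+\eta}{d+1}.$$

Table II lists the values that we need. The next two lemmas are proved in the Appendix.

TABLE II. CONSTANTS, ROUNDED TO FOUR DECIMALS

| $\delta$ | $\gamma$ | $\eta$ | $\omega$ | $\alpha$ | $S$ | $\kappa$ |
|---|---|---|---|---|---|---|
| 2 | 0.6931 | 0.4055 | 0.2877 | 0.6931 | 0.6931 | 0.0521 |
| 3 | 0.4970 | 0.2877 | 0.2093 | 0.6016 | 0.5537 | 0.1203 |
| 4 | 0.4187 | 0.2231 | 0.1955 | 0.5490 | 0.5158 | 0.1626 |
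| 5 | 0.3676 | 0.1823 | 0.1853 | 0.5066 | 0.5096 | not used |
| 6 | 0.3302 | 0.1542 | 0.1760 | 0.4710 | 0.5182 | not used |

For $\delta\ge7$ we have $\gamma<0.3011$.

**Lemma 3.4:** For $\delta\ge2$, we have $S>\frac12$ and $\min\{S-2\mu_\delta,\ (\delta+1)\kappa\}>\omega/2$. For $\delta\ge4$, we have $(\delta+1)\kappa>2\omega$. For $\delta\ge5$, we have $\eta\le\omega<0.19$.

**Lemma 3.5:**

1) If $d\ge\delta$, then $g(d)\ge\kappa(d-\delta)/(d+1)$.
2) If $\delta\ge4$, then $g(\delta-1)=\omega-(\alpha-\eta)/\delta>\omega/2$.
3) If $3\le d\le\delta-2$, then $g(d)>\omega$.

## IV. Analysis of the Bound

### A. How Few Spanning Trees Can a Neighborhood Graph Have?

Call a connected graph *low-resistance* if every edge has $R\le1-e^{-2\gamma}$. Lemmas 4.1 and 4.2 bound $\Phi$ for such graphs. Theorem 4.1 then reduces the general case to them.

Let $H$ be connected with minimum degree at least 2. Call a number $b$ *admissible* if

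$$0\le b\le(\delta+1)\kappa\qquad\text{and}\qquad b\le\gamma+\eta-M-\ln B$$

for some $M,B$ that satisfy the hypotheses of Lemma 3.2. In a low-resistance graph the triangle inequality allows $B=2-2e^{-2\gamma}$, and the second condition becomes $b\le S-M$.

Since $N\ge1$, Lemma 3.2 gives, for admissible $b$,

$$\Phi(H)\ge\gamma+\eta-b+\sum_v\Big(g(d_v)+\frac b{d_v+1}\Big).\tag{3}$$

For $d\ge\delta$, Lemma 3.5 gives

$$g(d)+\frac b{d+1}\ \ge\ \frac b{\delta+1}+\Big(\kappa-\frac b{\delta+1}\Big)\frac{d-\delta}{d+1}\ \ge\ \frac b{\delta+1}.\tag{4}$$

**Lemma 4.1:** Let $H$ be low-resistance with minimum degree at least $\delta$. Then $\Phi(H)\ge\gamma+\eta$, with equality only if $H=K_{\delta+1}$. If $n\ge3\delta+3$, then $\Phi(H)>2\gamma$.

*Proof:* Take $M=2\mu_\delta$. By Lemma 3.4, some $b>\omega/2$ is admissible. By (3) and (4),

$$\Phi(H)\ge\gamma+\eta+b\Big(\frac n{\delta+1}-1\Big).$$

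Both claims follow, since $n\ge\delta+1$ and $\gamma+\eta+\omega=2\gamma$. ■

**Lemma 4.2:** Let $H$ be low-resistance and deficient, with minimum degree at least 3. Then $\Phi(H)>2\gamma$.

*Proof:* Here $\delta\ge4$. The value $b=0$ is admissible with $M=\frac12$, and every $g(d_v)$ is nonnegative. If some degree is at most $\delta-2$, or two degrees equal $\delta-1$, then $\sum_vg(d_v)>\omega$ by Lemma 3.5. In that case (3) gives the result.

We may thus assume that one vertex has degree $\delta-1$ and all others have degree at least $\delta$. This is impossible for $n\le\delta+1$, so $n=\delta+1+k$ with $k\ge1$. Take $M=\mu_{\delta-1}+\mu_\delta$. Then $M=61/144$ for $\delta=4$, and $M<0.3864$ for $\delta\ge5$. For admissible $b$, inequalities (3) and (4) and Lemma 3.5 give

$$\Phi(H)-2\gamma\ge\frac{bf-(\alpha-\eta)}\delta,\qquad\text{where } f=1+\frac{(k-1)\delta}{\delta+1}.\tag{5}$$

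By (2), the right side is positive whenever $bf\ge2\omega$. Each $b$ used below is at most $2\omega$, and hence less than $(\delta+1)\kappa$.

Two nonadjacent vertices have at least $(2\delta-1)-(n-2)=\delta-k$ common neighbors. When $k<\delta$ we may therefore also take $B=2/(\delta-k)$. The following four cases cover all pairs $(\delta,k)$.

*Case 1: $k\le3$ and $\delta-k\ge3$.* It suffices to show that $b=2\omega$ is admissible, that is, $M+\gamma-3\eta\le\ln\frac{\delta-k}2$. For $\delta\le6$, the left side is below $0.26<\ln\frac32$. For $\delta\ge7$, we have $\delta-k\ge4$, and the left side is below $0.3864+0.3011<\ln2$.

*Case 2: $(\delta,k)=(4,2)$ or $(5,3)$.* With $B=1$, the values $b=0.21$ and $b=0.16$ are admissible, respectively. Here $f=9/5$ and $f=8/3$. In both cases $bf>0.37>\alpha-\eta$.

*Case 3: $\delta\ge5$ and $k\ge4$.* Since $S-M>0.11$, the value $b=\min\{2\omega,0.11\}$ is admissible. As $f\ge3.5$ and $\omega<0.19$, we get $bf\ge2\omega$.

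*Case 4: $\delta=4$ and $k\ge3$.* The value $b=0.092<S-M$ is admissible, and $f\ge2.6$. The right side of (5) is then greater than $-0.022$. Since one vertex has degree 3, another vertex has odd degree, which is at least 5. At that vertex the middle expression in (4) exceeds $b/5$ by at least $(\kappa-b/5)/6>0.024$. This amount was discarded in deriving (5), and restoring it gives $\Phi(H)>2\gamma$. ■

**Theorem 4.1:** Let $\delta\ge2$, and let $H$ be any connected simple graph on $n$ vertices.

(a) $\Phi(H)\ge\gamma+\eta$, with equality only for $K_{\delta+1}$.

(b) If $H$ is deficient or $n\ge3\delta+3$, then $\Phi(H)\ge2\gamma$. For such $H$ and $\delta\ge3$, equality holds only for cluster trees.

*Proof:* We use induction on the number of edges. A single vertex is a cluster tree. Note that $\Phi(H)\ge2\gamma$ implies (a), because $\gamma>\eta$.

*Step 1: Bridges.* Suppose that deleting an edge $v_1v_2$ leaves two components $H_1\ni v_1$ and $H_2\ni v_2$. Let $d_i$ be the degree of $v_i$ in $H_i$. Then

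$$\Phi(H)=\sum_{i=1}^2\big(\Phi(H_i)-\Delta(d_i+1)\big).$$

Each summand is at least $\gamma$, by (b) if $d_i<\delta$ and by (a) otherwise. Thus $\Phi(H)\ge2\gamma$.

Suppose that equality holds and $\delta\ge3$. Then each $H_i$ is either $K_{\delta+1}$ or a cluster tree with $d_i<\delta$. In the latter case $v_i$ lies in no attached clique. Hence $H$ is a cluster tree.

From now on $H$ has no bridge, so its minimum degree is at least 2.

*Step 2: Removable edges.* Suppose that $\Phi(H)\ge\Phi(H-uv)$ for some edge $uv$. If $H$ satisfies the hypothesis of (b), so does $H-uv$. Both inequalities therefore follow by induction. The one in (a) is strict, because $H-uv$ is not complete.

Let $\delta\ge3$. Equality in (b) would make $H'=H-uv$ a cluster tree with $\Phi(H)=\Phi(H')$. We show that adding $uv$ to a cluster tree strictly increases $\Phi$. The vertices $u,v$ are nonadjacent in $H'$, so at least one bridge separates them.

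- If two or more bridges separate them, then $\tau$ is multiplied by at least $3>e^{2\gamma}$. The total weight grows by at most $2\gamma$.
- If exactly one does, then one of $u,v$ is a clique vertex of degree $\delta$. The total weight grows by at most $\gamma+\eta$. By the series law, $\tau$ is multiplied by at least $2+\frac2{\delta+1}$. This exceeds $e^{\gamma+\eta}$, which is below 2.2 for $\delta=3$ and below 2 for $\delta\ge4$.

We may now assume that $\Phi(H)<\Phi(H-uv)$ for every edge. By (F4), this says that

$$\frac1{1-R(u,v)}=\frac{\tau(H)}{\tau(H-uv)}<e^{\Delta(d_u)+\Delta(d_v)}\le e^{2\gamma}.\tag{6}$$

So $H$ is low-resistance. Lemmas 4.1 and 4.2 finish the proof unless $\delta\ge3$ and $H$ has a vertex of degree 2.

*Step 3: A vertex of degree two.* Let $\delta\ge3$, and let $v$ have exactly two neighbors $u,z$, with $d_u\ge d_z$. The graph $H-v$ is connected. Let $R'$ be its resistance between $u$ and $z$. Lemma 2.1, (F4) and (6) give

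$$2+\frac1{d_u}+\frac1{d_z}\le2+R'=\frac{\tau(H)}{\tau(H-uv)}<e^{\gamma+\Delta(d_u)}.$$

If $d_u>\delta$, this implies $2(1-d_u^{-2})<e^\gamma<1.65$, which is false. Hence $d_u\le\delta$ and $2+2/\delta<e^{2\gamma}$. This fails for $\delta\ge4$, since $e^{2\gamma}<2.32$ for $\delta=4,5$ and $e^{2\gamma}<2$ for $\delta\ge6$.

Thus $\delta=3$ and $R'<0.71$, which forces $d_u=d_z=3$. Moreover $u$ and $z$ are adjacent, since otherwise $R'\ge1$ by Lemma 2.1. The triangle $uvz$ is joined to the rest of $H$ by exactly two edges, $uu'$ and $zz'$.

Replace the triangle by a single vertex adjacent to $u'$ and $z'$, using one edge if $u'=z'$. The new graph $H^*$ is connected, simple and deficient, so $\Phi(H^*)\ge2\gamma$.

- If $u'\ne z'$, each spanning tree of $H^*$ extends by any two edges of the triangle. So $\tau(H)\ge3\tau(H^*)$, while the total weight of $H$ exceeds that of $H^*$ by $2\gamma<\ln3$.
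- If $u'=z'$, then $\{u,v,z,u'\}$ induces a block equal to $K_4$ minus an edge. So $\tau(H)=8\tau(H^*)$, while the total weight of $H$ exceeds that of $H^*$ by at most $4\gamma<\ln8$.

In both cases $\Phi(H)>2\gamma$. ■

**Theorem 4.2:** *Minimum Degree Spanning Tree Theorem:* Let $\delta\ge2$, and let $G$ be a connected simple graph on $n$ vertices with minimum degree at least $\delta$. Then $\tau(G)\ge e^{\gamma+\eta-\alpha n}\prod_vd_v$, with equality exactly for $K_{\delta+1}$. If $n\ge3\delta+3$, then

$$\tau(G)\ \ge\ e^{2\gamma-\alpha n}\prod_vd_v\ =\ \Big[\delta(\delta+1)^{\delta-2}\Big]^{\frac{(\delta-2)n+2}{\delta^2-\delta-1}}\prod_v\frac{d_v}\delta .\tag{7}$$

Cluster trees of minimum degree $\delta$ give equality in (7), and they exist for every $n=2\delta+2+i(\delta^2-\delta-1)$ with $i\ge0$. For $\delta\ge3$ and $n\ge3\delta+3$, no other graph gives equality.

*Proof:* Here $\Phi(G)=\ln\tau(G)-\sum_v\ln d_v+\alpha n$, so the bounds and equality cases are Theorem 4.1 and Lemma 3.3. For existence, take a tree with $i$ internal vertices, all of degree $\delta$. It has $(\delta-2)i+2$ leaves, and we attach a clique at each. ■

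For $\delta=2$, the formula $w(d)=\ln(d/2)$ also holds at $d=1$. Hence *every* connected simple graph with $n\ge9$ satisfies $\tau(G)\ge2^{2-n}\prod_vd_v$, and paths give equality.

### B. How Large Can the Log-Det Term Be?

**Theorem 4.3:** *SAR Log-Det Theorem:* Let $\delta\ge1$, and let $\mathbf W$ be the row-normalized adjacency matrix of a connected simple graph on $n$ vertices with minimum degree at least $\delta$. Then

$$0\le\Lambda(\rho)\le2\alpha_\delta\,\rho^2\qquad\text{for }|\rho|\le1-1/n.\tag{8}$$

For $\delta\ge2$, every cluster tree of minimum degree $\delta$ satisfies

$$\Lambda(\rho)\ge2\alpha_\delta-\frac{4\gamma}n-4\sqrt{(\delta+1)(1-\rho)}\qquad\text{for }0\le\rho<1.\tag{9}$$

Consequently, for every $\delta\ge1$, the constant $2\alpha_\delta$ in (8) cannot be lowered.

*Proof:* The lower bound in (8) follows from $-\ln(1-x)\ge x$ and $\operatorname{tr}\mathbf W=0$.

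For the upper bound, use the weights for $\delta=2$ when $\delta=1$. In all cases $\Phi=\ln\tau-\sum_v\ln d_v+\alpha n$. We claim that

$$\Phi+\ln(2m/n)\ge\alpha+\ln2.\tag{10}$$

If there is a vertex of degree 1, then $\Phi\ge2\ln2$ by Theorem 4.1(b), and $2m\ge n$. Otherwise we may take $\delta\ge2$. The left side of (10) is then at least $\gamma+\ln\delta=\alpha+(\delta-1)\gamma$. Here $(\delta-1)\gamma\ge\ln2$, directly for $\delta=2$ and by (1) for $\delta\ge3$. This proves (10).

Put $r=1-1/n$. By concavity, $\ln(1-r\lambda_i)\ge r\ln(1-\lambda_i)$ for $i\ge2$. Using (F2) and then (10),

$$\frac n2\Lambda(r)\le\ln n+r\big(\alpha n-\Phi-\ln(2m)\big)\le\alpha nr^2+\frac{\ln n-(n-1)\ln2}n\le\alpha nr^2 .$$

The series $\Lambda(\rho)=\frac2n\sum_{k\ge2}\operatorname{tr}(\mathbf W^k)\rho^k/k$ has nonnegative coefficients. Hence $\Lambda(\rho)\le(\rho/r)^2\Lambda(r)$ for $|\rho|\le r$, which proves (8).

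For (9), put $\varepsilon=(\delta+1)(1-\rho)$. A cluster tree has maximum degree at most $\delta+1$, so

$$\mathbf D-\rho\mathbf A=\rho\mathbf L+(1-\rho)\mathbf D\preceq\mathbf L+\varepsilon\mathbf I .$$

Every rooted spanning forest with $k$ trees arises from a spanning tree by deleting $k-1$ edges and choosing $k$ roots. By (F3),

$$|\mathbf L+\varepsilon\mathbf I|\le\tau\sum_{k=1}^n\binom{n-1}{k-1}\binom nk\varepsilon^k\le\tau\,(1+\sqrt\varepsilon)^{2n}.$$

Dividing by $\prod_vd_v=\tau e^{\alpha n-2\gamma}$ and taking logarithms gives (9).

At $\rho=1-1/n$, the right side of (9) tends to $2\alpha_\delta$ as $n\to\infty$. This proves optimality for $\delta\ge2$. The graphs for $\delta=2$ also serve for $\delta=1$. ■

Since $\rho^2\ln2\le\ln(1+\rho)$ on $[0,1]$, the case $\delta=1$ gives $\Lambda(\rho)\le2\ln(1+\rho)$ for connected graphs and $0\le\rho\le1-1/n$. This is the inequality asserted in [4].

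The theorem also supplies a lower end for the NORTHSTAR search interval, by a likelihood comparison of the kind used in [9].

**Corollary 4.1:** Let $\mathbf W$ be as in Theorem 4.3. Suppose that $\|\mathbf P(\mathbf y-\rho\mathbf W\mathbf y)\|^2=c\,((\rho-\rho_0)^2+s^2)$, with $c,s>0$ and $0\le\rho_0\le1-1/n$. Then any minimizer $\hat\rho$ of $\ell$ on $[0,1)$ satisfies

$$\rho_0-s\sqrt{e^{2\alpha_\delta\rho_0^2}-1}\ \le\ \hat\rho\ \le\ \rho_0 .$$

*Proof:* Both terms of $\ell$ increase to the right of $\rho_0$. This gives the upper bound, which is Lemma 4.3 of [4]. From $\ell(\hat\rho)\le\ell(\rho_0)$ and (8),

$$\ln\big(1+(\hat\rho-\rho_0)^2/s^2\big)\le\Lambda(\rho_0)-\Lambda(\hat\rho)\le2\alpha_\delta\rho_0^2 .$$

Rearranging gives the lower bound. ■

### C. How Does the Bound Compare with Related Results?

By (1) and (2),

$$\alpha_\delta=\frac{2\ln\delta-1}\delta+O\Big(\frac{\ln\delta}{\delta^2}\Big).$$

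Theorem 4.2 therefore removes a factor of order $\ln\delta$ from the exponent in Kostochka's bound [7], and no further improvement is possible.

The constant for regular graphs does not extend to graphs of minimum degree $\delta\ge3$. To see this, consider the growth of $\tau/\prod_v(d_v/\delta)$ per $\delta+1$ vertices. For regular graphs its least value is $(\delta-1)(\delta+1)^{\delta-2}$ [13]. For cluster trees it is $\delta e^{-\gamma}(\delta+1)^{\delta-2}$, which is strictly smaller because (1) gives $\gamma>\ln\frac\delta{\delta-1}$. Thus [13] remains the stronger bound for regular graphs, and Theorem 4.2 is the optimal one when larger degrees are allowed.

## V. Numerical Evaluation

Table III evaluates the closed formulas. Its last row is twice the largest exponential growth rate of $\prod_vd_v/\tau$ among connected $\delta$-regular graphs.

TABLE III. THE OPTIMAL CONSTANT

| $\delta$ | 1 | 2 | 3 | 4 | 8 | 12 |
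|---|---|---|---|---|---|---|
| Minimum degree at least $\delta$: $2\alpha_\delta$ | 1.386 | 1.386 | 1.203 | 1.098 | 0.829 | 0.674 |
| $\delta$-regular graphs | n/a | 1.386 | 1.158 | 1.046 | 0.797 | 0.655 |

The constant in (8) is forced by values of $\rho$ near 1. For moderate $\rho$, the trace bound of Section I-C is smaller. With $\delta=4$ and $\rho=0.5$, the trace bound is 0.10 and (8) gives 0.27. With $\rho=0.99$ and $n\ge100$, the trace bound is 1.81 and (8) gives 1.08.

## VI. Conclusions and Future Work

For connected, simple, undirected neighborhood graphs and $|\rho|\le1-1/n$, the SAR log-det term is at most $2\alpha_\delta\rho^2$, and this constant is optimal for every minimum degree $\delta$. The result rests on a sharp inequality between the number of spanning trees and the product of the degrees. Trees with cliques at their leaves attain that inequality.

Two questions remain open here.

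1) What is the largest limiting value of $\Lambda(\rho)$ at a fixed $\rho<1$? Theorem 4.3 determines it only in the limit $\rho\to1$.
2) What is the exact minimum of $\tau/\prod_vd_v$ at orders $n$ for which no cluster tree of minimum degree $\delta$ exists?

## Appendix: Proofs of Lemmas 3.4 and 3.5

Differentiation gives

$$\psi'(x)=\frac1x+\frac2{x+1}-\ln\Big(1+\frac1x\Big),\qquad\psi''(x)=-\frac1{x^2}-\frac2{(x+1)^2}+\frac1{x(x+1)}<0 .$$

So $\psi$ is concave. Since $\frac1{x+1}<\ln(1+\frac1x)<\frac1x$, we also have

$$\frac2{x+1}<\psi'(x)<\frac2x.\tag{11}$$

*Proof of Lemma 3.4:* For $\delta\le4$, every claim follows from Table II. For $\delta=5,6$, the table gives $S>\frac12$ and $\eta\le\omega<0.19$.

Let $\delta\ge7$. By (1), $\gamma>(\ln8)/\delta>2\eta$, so $\omega\ge\eta$. Both $\gamma$ and $\eta$ decrease with $\delta$, and the function $x-\ln(2-2e^{-2x})$ decreases for $0<x<\frac12\ln3$. On a range of $\delta$, we can therefore bound $S$ below and $\omega$ above by using $\gamma$ at the left end and $\eta$ at the right end:

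| Range of $\delta$ | $\gamma$ at most | $\eta$ at least | $S$ at least | $\omega$ at most |
|---|---|---|---|---|
| 7 to 8 | 0.3011 | 0.1177 | 0.51 | 0.1834 |
| 9 to 14 | 0.2580 | 0.0689 | 0.54 | 0.1891 |
| 15 and above | 0.1855 | 0 | 0.66 | 0.1855 |

For all $\delta\ge5$, it follows that $S-2\mu_\delta>0.5-0.37>\omega/2$. By (11) and (2),

$$\kappa\ge\alpha-2\eta\ge\tfrac74\omega-\eta\ge\tfrac34\omega ,$$

so $(\delta+1)\kappa>2\omega$. ■

*Proof of Lemma 3.5:* We have $F(d)=\ln d-\psi(d)/(d+1)$. Lemma 3.3 gives $\gamma+\eta=(\delta+1)\alpha-\psi(\delta)$.

1) For $d\ge\delta$, these identities give $(d+1)g(d)=(d-\delta)\alpha-\psi(d)+\psi(\delta)$. By concavity of $\psi$, this is at least $(d-\delta)\kappa$.

2) Substituting $\ln\delta=\alpha+(\delta-2)\gamma$ and then using (2),

$$\delta\,g(\delta-1)=(\delta-2)\alpha-(\delta-3)\gamma-\eta=\delta\omega-(\alpha-\eta).$$

By (2) again, $g(\delta-1)>(1-2/\delta)\omega\ge\omega/2$.

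3) Here $\delta\ge5$. Regard $g$ as a function of real $d\in[3,\delta]$, and put $y=d+1$. Then

$$g''=-\frac{y+4\ln y-6+2\gamma+2\eta}{y^3}<0 .$$

It therefore suffices to check $d=3$ and $d=\delta-2$.

At $d=3$, we have $g(3)-\omega=\ln2-(9\gamma-3\eta)/4$. The quantity $(9\gamma-3\eta)/4$ is below 0.691 for $\delta=5$, below 0.63 for $\delta=6$, and below 0.68 for $\delta\ge7$. So $g(3)>\omega$, which also settles $d=\delta-2$ for $\delta=5$. For $\delta=6$, direct evaluation gives $g(4)>0.2>\omega$.

For $\delta\ge7$, the identities at the start of the proof give

$$g(\delta-2)=2\gamma-\ln\frac\delta{\delta-2}-\frac{2\alpha-\psi(\delta)+\psi(\delta-2)}{\delta-1}.$$

By (11), $\psi(\delta)-\psi(\delta-2)>2\ln\frac{\delta+1}{\delta-1}>4\eta$. By (2), $\alpha<2\gamma-\eta$. Hence

$$g(\delta-2)-\omega>\frac{(\delta-5)\gamma+(\delta+5)\eta}{\delta-1}-\ln\frac\delta{\delta-2}.$$

Now use $\gamma\ge2\eta$, $\eta\ge\frac2{2\delta+1}$ and $\ln\frac\delta{\delta-2}\le\frac1\delta+\frac1{\delta-2}$. The right side is at least

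$$\frac{2(3\delta-5)}{(\delta-1)(2\delta+1)}-\frac{2(\delta-1)}{\delta(\delta-2)}=\frac{2(\delta^3-8\delta^2+10\delta-1)}{\delta(\delta-1)(\delta-2)(2\delta+1)},$$

which is positive for $\delta\ge7$. ■
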